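# Arrow's Theorem Through Percolation, and the Asymptotic Size of the Smallest Super-Arrovian Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Lara, Rajsbaum and Raventós-Pujol proved that Arrow's theorem holds on every domain with *polarization and diversity over triples*, and on all supersets of such a domain. For $n$ voters and a fixed number $m\ge3$ of alternatives, their hypothesis requires $\Omega(4^n)$ strict preference profiles. We prove the same conclusion under a weaker hypothesis. Polarization and diversity are imposed on only $O(n)$ coalitions, provided that a percolation process on the $2$-skeleton of the complex of profiles reaches every vertex. We then show that the new class contains domains of asymptotically optimal size. If $\sigma(m,n)$ is the least size of a domain on which Arrow's theorem holds together with all its supersets, then
$$\sigma(m,n)=\Big(\frac{m}{m-2}+o(1)\Big)2^n\qquad\text{as } n\to\infty,\ \text{uniformly in } m\ge3 .$$
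Dasgupta (1999) obtained this formula for $m=3$, and the order of magnitude for each fixed $m$.

## 1 Introduction

Arrow's theorem [1] states that, with at least three alternatives, unanimity and independence of irrelevant alternatives force a social welfare function to be dictatorial. The theorem assumes that all preference profiles are admissible, although its proofs use only some of them. A domain on which the conclusion still holds is *Arrow-inconsistent*. It is *super-Arrovian* if the conclusion also holds on every larger domain [5].

Lara, Rajsbaum and Raventós-Pujol [8] studied these domains through the simplicial complexes of Baryshnikov [2], continuing the work in [9]. Their main theorem says that the domains of polarization and diversity over triples, a class denoted $\mathcal D^{\rm PT}\cap\mathcal D^{\rm DT}$, are Arrow-inconsistent, and they deduce that these domains are super-Arrovian. Polarization asks for six subprofiles for each bipartition of the voters and each triple of alternatives. Diversity asks for a subprofile for each pair of incomparable coalitions. We ask how much of this is needed, and how small a domain can become without losing the conclusion.

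### 1.1 Our Contributions

Throughout, there are $m\ge3$ alternatives and $n\ge2$ voters, both numbers are finite, and individual preferences are strict.

We define the class $\mathcal D^{\rm SP}$ of domains of *seeded percolation*. Its members are Arrow-inconsistent, and they are super-Arrovian if every disagreement on every pair of alternatives occurs in them (Theorem 5). The class contains $\mathcal D^{\rm PT}\cap\mathcal D^{\rm DT}$, as well as the classical domains with connected free triples (Proposition 4). The impossibility persists when society may be indifferent (Remark 1).

Our main result, Theorem 13, is that this generalization is asymptotically optimal in size. For every $\varepsilon>0$, all sufficiently large $n$ and all $m\ge 3$, the class contains a super-Arrovian domain with at most
$$\Big(\frac m{m-2}+\varepsilon\Big)2^n$$
profiles, where the threshold on $n$ depends only on $\varepsilon$. Every super-Arrovian domain has at least $\frac m{m-2}(2^n-2)$ profiles (Proposition 6). In contrast, every member of $\mathcal D^{\rm PT}\cap\mathcal D^{\rm DT}$ has at least $(1-o(1))4^n/m^3$ profiles (Proposition 7).

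The upper bound is the substantial part. In a single profile, transitivity can deduce at most $\binom{m-1}2$ of a dictator's comparisons from the others. An optimal domain must use almost all of these deductions, with almost no repetition, for every possible dictator at once. We achieve this with chains of profiles, in which each voter's deductions run inward from the two ends. We then pack the chains using a hypergraph matching theorem.

### 1.2 Additional Related Work

Fishburn and Kelly [5] introduced super-Arrovian domains and the problem of finding their least size $\sigma(m,n)$. The closest earlier work is by Dasgupta [4]. He proved that $\sigma(m,2)=\lceil 2m/(m-2)\rceil$ and $\sigma(3,3)=19$, that $\sigma(m,n)$ is bounded for fixed $n$ and has order $2^n$ for fixed $m$, and that $\sigma(3,n)/2^n\to3$. To our knowledge, the limit had not been determined for any $m\ge4$. We claim no novelty for the counting bound of Proposition 6, which gives his value for $n=2$ and his leading term for $m=3$.

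The six polarized profiles and the contagion they produce (Lemma 3) come from [5, 8]. Shrinking a winning coalition by means of a Condorcet profile goes back to Arrow [1]. Spreading decisiveness through overlapping free triples is the method of Kalai, Muller and Satterthwaite [7]; see also [3]. The only external result used in our proofs is Kahn's form [6] of the Frankl–Rödl–Pippenger theorem.

## 2 Preliminaries

### 2.1 Preference Domains

Let $X$ be the set of $m$ alternatives and $N=\{1,\dots,n\}$ the set of voters. Subsets of $N$ are *coalitions*. Let $W(X)$ be the set of strict total orders on $X$, written from best to worst. A *domain* is a non-empty set $D\subseteq W(X)^n$ of profiles, and $D|_Y$ is the set of their restrictions to $Y\subseteq X$. For a profile $\vec P$ and distinct $a,b\in X$, put
$$\vec P(ab)=\{i\in N: aP_ib\}.$$
In the profile $(G\colon P,\ G^c\colon P')$, the voters of $G$ have the order $P$ and the others have $P'$. When we specify a profile only on a triple, we extend it to $X$ arbitrarily.

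### 2.2 Social Welfare Functions

A *social welfare function* (SWF) is a map $F\colon D\to W(X)$. It is *unanimous* if $\vec P(ab)=N$ implies $aF(\vec P)b$. It satisfies *IIA* if the ranking of $a$ and $b$ in $F(\vec P)$ depends only on $\vec P(ab)$. Voter $i$ is a *dictator* if $F(\vec P)=P_i$ for all $\vec P\in D$.

The domain $D$ is *Arrow-inconsistent* if every unanimous IIA-SWF on it has a dictator. It is *super-Arrovian* if every domain $D'\supseteq D$ is Arrow-inconsistent.

### 2.3 Polarization and Diversity

We restate the conditions of [8] for one coalition, or one pair of coalitions, at a time.

**Definition 1.** Let $G\ne\varnothing,N$. A domain $D$ is *polarized at $G$ on a triple $Y$* if, for one of the two cyclic permutations $\rho$ of $Y$, the set $D|_Y$ contains all six profiles $(G\colon P,\ G^c\colon\rho P)$ with $P\in W(Y)$. Here $\rho P$ is $P$ with the alternatives renamed by $\rho$.

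The two choices of $\rho$ give the sets $D_1$ and $D_2$ of [8]. Replacing $\rho$ by $\rho^{-1}$ shows that polarization at $G$ and at $G^c$ are equivalent.

**Definition 2.** A domain $D$ is *diverse at $(G,G')$ on $Y\subseteq X$* if there are distinct $a,b,c\in Y$ and $\vec P\in D$ with
$$\vec P(ab)=G,\qquad \vec P(bc)=G',\qquad \vec P(ac)=G\cap G'.\tag{1}$$

A profile satisfying (1) exists for any $G$ and $G'$. Give the orders $abc$, $cab$, $bca$ and $cba$ to $G\cap G'$, $G\setminus G'$, $G'\setminus G$ and the remaining voters, respectively.

The class $\mathcal D^{\rm PT}$ consists of the domains polarized at every $G\neq\varnothing,N$ on every triple. The class $\mathcal D^{\rm DT}$ consists of the domains diverse on $X$ at every pair of coalitions that are incomparable under inclusion.

### 2.4 Fractional Matchings

**Theorem 1** (Kahn [6]). For every integer $R\ge2$ and every $\gamma>0$ there is $\delta>0$ with the following property. Let $w$ assign non-negative weights to the $R$-element subsets of a finite set. Suppose that the subsets containing any one element have total weight at most $1$, and those containing any two distinct elements have total weight at most $\delta$. Then there are at least $(1-\gamma)\sum_A w(A)$ pairwise disjoint subsets of positive weight.

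## 3 Percolation in the Combinatorial Topology Framework

Let $V$ be the set of labels $U^G_{ab}$, where $a\ne b$, $G\subseteq N$, and $U^G_{ab}$ is identified with $U^{G^c}_{ba}$. Thus $|V|=\binom m2 2^n$. We call the elements of $V$ *vertices*. The complex $N_D$ of [8] has one facet $\{U^{\vec P(ab)}_{ab}:a\ne b\}$ for each $\vec P\in D$.

The vertex $U_{ab}^G$ has two *orientations*, written $[ab,G]$ and $[ba,G^c]$. We read $[ab,G]$ as the assertion that society ranks $a$ over $b$ when exactly the voters of $G$ do. It *occurs* in $D$ if $\vec P(ab)=G$ for some $\vec P\in D$. The domain is *full* if every $[ab,G]$ with $G\neq\varnothing,N$ occurs.

**Definition 3.** A set $K$ of oriented vertices is *$D$-closed* if it contains every $[ab,N]$ and, for all $\vec P\in D$ and distinct $a,b,c$,
$$[ab,\vec P(ab)]\in K\ \text{ and }\ [bc,\vec P(bc)]\in K\quad\Longrightarrow\quad[ac,\vec P(ac)]\in K .$$
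We write $\operatorname{cl}_D(S)$ for the smallest $D$-closed set containing $S$.

Each step passes from two vertices of a triangle of $N_D$ to the third, so the closure depends only on the $2$-skeleton. It grows with $D$ and with $S$. It contains the closure computed in $D|_Y$ whenever $S$ involves only alternatives of $Y$. Every element of the closure belongs to $S$, has the form $[ab,N]$, or occurs in $D$.

For a unanimous IIA-SWF $F$ on $D$, let $T_F$ be the set of all $[ab,G]$ such that $aF(\vec P)b$ for every $\vec P\in D$ with $\vec P(ab)=G$.

**Lemma 2.** The set $T_F$ is $D$-closed and contains exactly one orientation of each vertex of $N_D$.

*Proof.* For $\vec P\in D$, IIA shows that $[ab,\vec P(ab)]\in T_F$ if and only if $aF(\vec P)b$. Both claims follow, since $F$ is unanimous and $F(\vec P)$ is a strict total order. ∎

**Lemma 3.** Let $|Y|\ge3$, and let $D$ be polarized at $G$ on every triple in $Y$. Then all $[ab,G]$ with $a,b\in Y$ occur in $D$, and each lies in the closure of any other.

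*Proof.* Consider a triple with $\rho\colon a\mapsto b\mapsto c\mapsto a$. In the profile $(G\colon abc,\ G^c\colon bca)$, the assertions $[ab,G]$ and $[bc,N]$ yield $[ac,G]$. In $(G\colon acb,\ G^c\colon bac)$, the assertions $[ac,N]$ and $[cb,G]$ yield $[ab,G]$. Renaming by $\rho$ and $\rho^2$ completes the following cycle of implications for the coalition $G$:
$$ab\to ac\to bc\to ba\to ca\to cb\to ab.\tag{2}$$
This proves the lemma within a triple. Any two pairs in $Y$ are joined by a sequence of pairs in which consecutive ones lie in a common triple. ∎

## 4 A Generalization of Arrow's Theorem

### 4.1 Seeded Percolation

A *splitting tree* is a family $\mathcal T$ of coalitions obtained as follows. Start from $N$, and split each coalition with at least two members into two non-empty parts, its *children*. The resulting family has $2n-1$ members and includes all singletons.

**Definition 4.** A set $Y\subseteq X$ with $|Y|\ge3$ is a *seed* of $D$ if there is a splitting tree $\mathcal T$ such that, for every $G\in\mathcal T\setminus\{N\}$:

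1. $D$ is polarized at $G$ on every triple in $Y$;
2. if $G$ has children $G_1,G_2$, then $D$ is diverse at $(G_1^c,G_2^c)$ on $Y$.

The seed *percolates* if, for every voter $i$, the set
$$K_i=\operatorname{cl}_D\big(\{[ab,\{i\}]:a,b\in Y,\ a\ne b\}\big)$$
contains every $[ab,G]$ that occurs in $D$ and has $i\in G$. The class $\mathcal D^{\rm SP}$ consists of the domains with a percolating seed.

A triple can be made a seed by adding $6(2n-2)+(n-2)\le13n$ profiles.

Recall that a triple $Y$ is *free* if $D|_Y=W(Y)^n$. We say that $D$ has *connected free triples* if it has a free triple $Y$ with the following property. Each pair on which voters disagree in some profile lies in the last term of a sequence of free triples that starts at $Y$, with consecutive triples sharing two alternatives. For strict preferences, this covers the saturating domains of [7] and the chain property of [3].

**Proposition 4.** (a) Every domain in $\mathcal D^{\rm PT}\cap\mathcal D^{\rm DT}$ is a full member of $\mathcal D^{\rm SP}$. (b) Every domain with connected free triples belongs to $\mathcal D^{\rm SP}$.

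*Proof.* (a) The domain is full by Lemma 3. The set $X$ is a seed for any splitting tree, because the complements of two disjoint non-empty coalitions are incomparable.

Now let $i\in G\ne N$. The coalitions $\{i\}$ and $G^c$ are incomparable, so diversity gives $a,b,c$ and $\vec P\in D$ with $\vec P(ab)=\{i\}$, $\vec P(bc)=G^c$ and $\vec P(ac)=\varnothing$. Then $[ca,N]$ and $[ab,\{i\}]$ yield $[cb,G]\in K_i$. Lemma 3 extends this to all ordered pairs.

(b) The triple $Y$ is a seed. On any free triple, part (a) and Lemma 3 show that the closure of a single $[ab,\{i\}]$ contains all $[cd,G]$ on that triple with $i\in G$. Following the sequences of free triples, $K_i$ reaches every pair on which voters ever disagree. On the other pairs, only the coalitions $N$ and $\varnothing$ occur. ∎

### 4.2 Proving the Impossibility

**Theorem 5.** Every $D\in\mathcal D^{\rm SP}$ is Arrow-inconsistent. If $D$ is also full, then all its supersets belong to $\mathcal D^{\rm SP}$, and so $D$ is super-Arrovian.

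*Proof.* Let $Y$ be a percolating seed with tree $\mathcal T$, and let $F$ be a unanimous IIA-SWF on $D$. Say that $G$ *wins* if $[ab,G]\in T_F$ for all distinct $a,b\in Y$. By Lemmas 2 and 3, exactly one of $G$ and $G^c$ wins for each $G\in\mathcal T\setminus\{N\}$. In particular, one child of $N$ wins.

Suppose that $G\in\mathcal T\setminus\{N\}$ wins and has children $G_1,G_2$, neither of which wins. Then $G_1^c$ and $G_2^c$ win. The profile (1) for these two coalitions gives $[ac,G^c]\in T_F$. We also have $[ca,G]\in T_F$, which contradicts Lemma 2.

Descending the tree, we therefore find a winning singleton $\{i\}$. Since $T_F$ is closed, $K_i\subseteq T_F$. By percolation, $i$ is a dictator.

If $D$ is full, then $K_i$ contains every $[ab,G]$ with $i\in G$. Hence $Y$ is a percolating seed of every superset of $D$. ∎

**Remark 1.** Theorem 5 also holds for SWFs with values in weak orders, where unanimity requires strict social preference. Define $T_F$ by strict preference; it is still closed. We need only exclude a tie at $U^G_{ab}$ for $G\in\mathcal T\setminus\{N\}$ and $a,b\in Y$. Such a tie, combined with the strict unanimous comparison, would put the successor of $[ab,G]$ in (2) into $T_F$. Going around the cycle would give $[ab,G]\in T_F$, a contradiction.

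## 5 The Smallest Super-Arrovian Domains

### 5.1 Lower Bounds

**Proposition 6.** Every super-Arrovian domain has at least $\frac m{m-2}(2^n-2)$ profiles.

*Proof.* Fix a voter $i$. We claim that for each $U^G_{ab}$ with $G\ne\varnothing,N$, some $\vec P\in D$ has $\vec P(ab)=G$ with $a$ and $b$ not adjacent in $P_i$.

Suppose not, and choose $c\neq a,b$. Add a profile $\vec P^*$ with $\vec P^*(ab)=G$ in which voter $i$ ranks $c$ first and has $a,b$ adjacent, while all other voters rank $c$ last. On the enlarged domain let $F(\vec P)=P_i$, except that $a$ and $b$ are exchanged when $\vec P(ab)=G$. They are then adjacent, so no other comparison changes. Hence $F$ is unanimous and satisfies IIA. But $F(\vec P^*)$ differs from every voter's order, a contradiction.

An order has $\binom{m-1}2$ non-adjacent pairs. The claim therefore gives $|D|\binom{m-1}2\ge\binom m2(2^n-2)$. ∎

**Proposition 7.** If $D\in\mathcal D^{\rm PT}\cap\mathcal D^{\rm DT}$, then
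$$|D|\ge\max\Big\{3(2^n-2),\ \frac{4^n-2\cdot3^n+2^n}{m^3}\Big\}.$$

*Proof.* On a fixed triple, each of the $2^{n-1}-1$ bipartitions of $N$ requires six subprofiles, and these determine the bipartition. This gives the first bound. For the second, there are $4^n-2\cdot3^n+2^n$ ordered pairs of incomparable coalitions. A profile together with an ordered triple satisfies (1) for at most one of them. ∎

### 5.2 Chains of Profiles

We say that $D$ is *rooted at* the ordered pair $xy$ if, for every voter $i$, the closure of $[xy,\{i\}]$ contains every $[ab,G]$ with $i\in G$. Our aim is to construct small rooted domains.

Let $J_i$ be the closure in $D$ of all the assertions $[ab,\{i\}]$. A vertex is *settled* in $D$ if, for every $i$, its orientation whose coalition contains $i$ lies in $J_i$. A settled vertex remains settled when profiles are added.

The next lemma says that, after a negligible initial cost, any vertex can be settled with two profiles. Its proof is in the Appendix.

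**Lemma 8.** For fixed $m$, there is a domain $D_0$ with $O(n2^{n/2})$ profiles such that:

1. for every $S\subseteq V$, adding at most $2|S|$ profiles to $D_0$ settles all vertices of $S$;
2. if $D\supseteq D_0$ and all of $V$ is settled in $D$, then $D$ is rooted at every ordered pair.

We can afford this cost for only a small fraction of $V$. The other vertices will be settled by chains.

Identify $X$ with $\{0,\dots,m-1\}$, arranged in a cycle with edges $e_k=\{k,k+1\}$, indices modulo $m$. Let $Q_k$ be the order $k+1,\dots,m-1,0,\dots,k$. We say that $Q_k$ and its reverse are *cut at $e_k$*. Their adjacent pairs are exactly the cycle edges other than $e_k$.

Fix $L\ge3$. For $0\le t\le L$, put $g_t=e_0$ if $t$ is even and $g_t=e_1$ if $t$ is odd.

**Definition 5.** A *route* is a sequence $(P^1,\dots,P^L)$ of cut orders such that:

1. $P^t$ and $P^{t+1}$ agree on $g_t$ for $1\le t<L$;
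2. for some $j\in\{0,\dots,L+1\}$, called the *station*, $P^t$ is cut at $g_t$ if $t<j$, at $g_{t-1}$ if $t>j$, and at an edge other than $e_0,e_1$ if $t=j$.

A *chain* is a sequence of $L$ profiles obtained by giving each voter a route, and then renaming the alternatives by one permutation of $X$.

Each sequence of cuts allowed by condition 2 arises from exactly two routes, which are reverses of each other.

A *slot* is a pair $(t,e)$, where $1\le t\le L$ and $e$ is a two-element subset of $X$, with $(t,g_t)$ and $(t+1,g_t)$ identified for $1\le t<L$. A chain assigns to the slot $s=(t,e)$ the vertex $v_s$ of its $t$-th profile on the renamed pair $e$. This is well defined by condition 1.

The *input slots* are $(1,g_0)$, $(L,g_L)$, and all $(t,e_k)$ with $2\le k\le m-1$. The others are *output slots*. The numbers of input and output slots are, respectively,
$$r=L(m-2)+2,\qquad R=L\Big(\binom m2-m\Big)+L-1=L\binom{m-1}2-1 .$$
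Thus a chain has only one output fewer than the count in Proposition 6 allows for $L$ profiles.

**Lemma 9.** If $D$ contains the profiles of a chain whose input vertices are settled in $D$, then its output vertices are settled in $D$.

*Proof.* Fix a voter $i$ with station $j$. Call a slot *known* if its vertex, oriented as $i$ ranks the pair, lies in $J_i$. The input slots are known. If the slots $(t,e)$ are known for all pairs $e$ adjacent in the $t$-th order of voter $i$, then repeated use of the closure rule shows that all slots of profile $t$ are known.

For $t<j$, the adjacent pairs are $g_{t-1}$ and $e_2,\dots,e_{m-1}$. The slot $(t,g_{t-1})$ is an input when $t=1$, and is shared with profile $t-1$ otherwise. By increasing induction, all slots of the profiles $t<j$ are known.

For $t>j$, the adjacent pairs are $g_t$ and $e_2,\dots,e_{m-1}$. By decreasing induction from $L$, all slots of these profiles are known.

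Finally, suppose $1\le j\le L$. Each of $(j,g_{j-1})$ and $(j,g_j)$ is an input or is shared with a profile already treated. So all cycle edges of profile $j$ are known, and hence so are all its slots. ∎

To pack chains, we need their inputs to lie in a small set while their outputs are spread evenly over $V$. Parity conditions on a bounded number of voters achieve both; the proof is in the Appendix.

**Lemma 10.** Fix $m$, $L$ and an integer $q\ge1$. For all sufficiently large $n$, there are a set $Z\subseteq V$ with $|Z|\le r2^{-q}|V|$ and a random chain such that:

1. all input vertices lie in $Z$;
2. for each output slot $s$, the vertex $v_s$ is uniformly distributed on $V$;
3. for distinct output slots $s,s'$ and any $v,v'\in V$, possibly equal,
$$\Pr(v_s=v,\ v_{s'}=v')\le\eta_n2^{-n},$$
where $\eta_n\to0$ as $n\to\infty$.

### 5.3 Proving the Upper Bound

**Proposition 11.** Fix $m\ge3$ and $\varepsilon>0$. For all sufficiently large $n$, some domain with at most $(\frac m{m-2}+\varepsilon)2^n$ profiles is rooted at every ordered pair.

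*Proof.* As $L\to\infty$, the ratio $L\binom m2/R$ tends to $\frac m{m-2}$. Choose $L$, then $\gamma>0$, then $q$, so that
$$\frac{L\binom m2}{R}\le\frac m{m-2}+\frac\varepsilon3,\qquad 6\gamma\binom m2\le\frac\varepsilon3,\qquad r2^{-q}\le\gamma .$$
Take the set $Z$ and the random chain of Lemma 10. For each $R$-element set $A\subseteq V$, put
$$w(A)=\frac{|V|}R\,\Pr(\text{the set of output vertices is }A).$$

By property 2, the total weight through any vertex is at most $1$. By property 3, the total weight through any two distinct vertices is at most
$$\frac{|V|}R\,R^2\eta_n2^{-n}=R\binom m2\eta_n=o(1).$$
Property 3 also bounds the probability that two output vertices coincide by $R^2|V|\eta_n2^{-n}=o(1)$. Hence $\sum_Aw(A)=(1-o(1))|V|/R$.

For large $n$, Theorem 1 gives pairwise disjoint sets of positive weight that cover all but at most $2\gamma|V|$ vertices. There are at most $|V|/R$ of these sets. For each of them, choose a chain that has it as its set of outputs and has its inputs in $Z$.

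Let $D$ consist of $D_0$, the profiles of these chains, and the profiles from Lemma 8 that settle $Z$ and the uncovered vertices. By Lemma 9, all of $V$ is settled, so $D$ is rooted at every ordered pair. For large $n$,
$$|D|\le|D_0|+\frac{L|V|}R+2(\gamma+2\gamma)|V|\le\Big(\frac m{m-2}+\varepsilon\Big)2^n. \qquad ∎$$

The threshold on $n$ in Proposition 11 depends on $m$. Lexicographic substitution removes this dependence, by the following lemma, proved in the Appendix.

**Lemma 12.** Fix $n$ and $k\ge3$. Suppose that for each $m'$ with $k\le m'<k^2$, some domain on $m'$ alternatives with at most $M$ profiles is rooted at every ordered pair. Then for every $m\ge k$, some domain on $m$ alternatives with at most $M+n$ profiles is rooted at some ordered pair.

We can now prove the main result.

**Theorem 13.** For every $\varepsilon>0$ there is $n_0$ such that, for all $n\ge n_0$ and all $m\ge3$, the class $\mathcal D^{\rm SP}$ contains a full, and hence super-Arrovian, domain with at most $(\frac m{m-2}+\varepsilon)2^n$ profiles. Consequently,
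$$\lim_{n\to\infty}\ \sup_{m\ge3}\ \Big|\frac{\sigma(m,n)}{2^n}-\frac m{m-2}\Big|=0 .$$

*Proof.* Choose $k\ge3$ with $\frac k{k-2}\le1+\varepsilon/3$. Let $n$ be so large that $14n\le\varepsilon2^n/3$ and Proposition 11 applies, with $\varepsilon/3$, to each of the finitely many values $3\le m<k^2$. For $m\ge k^2$, apply Lemma 12 with $M=\lfloor(1+2\varepsilon/3)2^n\rfloor$. In either case, we obtain a domain that is rooted at some pair $xy$ and has at most $(\frac m{m-2}+\frac{2\varepsilon}3)2^n+n$ profiles.

Add at most $13n$ profiles to make a triple containing $x$ and $y$ a seed. The resulting domain satisfies the size bound, and the seed percolates because the domain is rooted at $xy$.

To see that the domain is full, let $i\in G\neq N$. Each $[ab,G]$ lies in the closure of $[xy,\{i\}]$. It therefore occurs in the domain or equals $[xy,\{i\}]$, which occurs by polarization at $\{i\}$.

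Theorem 5 shows that the domain is super-Arrovian, and Proposition 6 gives the limit. ∎

## 6 Conclusions

The conclusion of the main theorem of [8] holds for all full domains of seeded percolation. For fixed $m$, this lowers the number of profiles required from $\Omega(4^n)$ to $(\frac m{m-2}+o(1))2^n$. No sufficient condition for being super-Arrovian can improve this leading term.

We have not characterized the Arrow-inconsistent domains. Our construction is probabilistic, and we give no rate for the error term, so the second-order behaviour of $\sigma(m,n)$ remains open. Another question concerns fixed $n$. Proposition 6 gives $\sigma(m,n)\ge2^n-1$ for every $m$. Does equality hold for all large $m$, as it does for $n=2$ by [4]?

## A Appendix

### A.1 Proof of Lemma 8

Partition $N$ into $N_1$ and $N_2$, each of size at most $\lceil n/2\rceil$. The domain $D_0$ has two parts.

The first part consists of at most $6n\binom m3$ profiles that make $D_0$ polarized at every singleton on every triple. By Lemma 3, in any $D\supseteq D_0$ the closure of any single $[xy,\{i\}]$ equals $J_i$. This proves statement 2.

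The second part has one profile for each ordered pair $ab$, each coalition $C$ containing $N_1$ or $N_2$, and each $i\in C$. Choose $c\ne a,b$. Give the order $acb$ to voter $i$, the order $cab$ to $C\setminus\{i\}$, and the order $cba$ to the others. In this profile, $[ac,\{i\}]$ and $[cb,N]$ yield $[ab,C]\in J_i$. This part has at most $2m^2n2^{\lceil n/2\rceil}$ profiles.

For statement 1, consider any $[ab,G]$ and choose $c\ne a,b$. By (1), there is a profile with
$$\vec P(ac)=G\cup N_1,\qquad\vec P(cb)=G\cup N_2,\qquad\vec P(ab)=G .$$
For every $i\in G$, both $[ac,G\cup N_1]$ and $[cb,G\cup N_2]$ lie in $J_i$. Adding this one profile therefore puts $[ab,G]$ into $J_i$ for all $i\in G$. Doing this for both orientations settles the vertex. ∎

### A.2 Proof of Lemma 10

Let $\Theta$ be the set of routes, and let $\bar\theta$ denote the reverse of $\theta\in\Theta$. The number $|\Theta|$ is even and does not depend on $n$. For a slot $s=(t,\{a,b\})$ with $a<b$, put $\chi_s(\theta)=1$ if the $t$-th order of $\theta$ ranks $a$ over $b$, and $\chi_s(\theta)=-1$ otherwise. Then $\chi_s(\bar\theta)=-\chi_s(\theta)$.

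We first show that no two slots are always equal or always opposite.

**Lemma 14.** If $s\ne s'$, then the function $\chi_s\chi_{s'}$ is not constant on $\Theta$.

*Proof.* A pair $e=\{a,b\}$ with $a<b$ splits the cycle edges into two non-empty arcs: $I_e=\{e_a,\dots,e_{b-1}\}$ and its complement. Distinct pairs give distinct splittings, and one of the arcs is $\{e_k\}$ exactly when $e=e_k$. The order $Q_k$ ranks $b$ over $a$ exactly when $e_k\in I_e$. So if the $t$-th order of a route is cut at $e_k$, then
$$\chi_{(t,e)}\chi_{(t,e')}=(-1)^{\mathbf 1[e_k\in I_e]+\mathbf 1[e_k\in I_{e'}]}.\tag{3}$$

Suppose first that $s=(t,e)$ and $s'=(t,e')$ for some $t$. The stations $0$, $t$ and $L+1$ together allow every cut of the $t$-th order. Since $e$ and $e'$ give different splittings, (3) is not constant.

Otherwise, after exchanging $s$ and $s'$ if necessary, write $s=(t,e)$ and $s'=(t',e')$ with $t'-t>0$ as small as possible. Then $e\ne g_t$, since $(t,g_t)$ is identified with $(t+1,g_t)$.

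Consider only the routes with station at most $t$. They all have the same cuts after position $t$. Their later orders are therefore determined by the ranking of $g_t$ in the $t$-th order, and so $\chi_{(t,g_t)}\chi_{s'}$ is constant on these routes.

Their $t$-th cut ranges over all edges other than $g_t$. These edges form one arc of $g_t$, and they meet both arcs of $e$ because $e\neq g_t$. By (3), $\chi_s\chi_{(t,g_t)}$ is not constant on these routes. Multiplying the two functions proves the claim. ∎

We now prove Lemma 10. For each input slot $u$ and each $h\in\{1,\dots,q\}$, reserve a block $B_{u,h}$ of $|\Theta|$ voters, all blocks being disjoint. This is possible once $n\ge rq|\Theta|$.

Let $Z$ be the set of vertices $U^G_{ab}$ for which there is an input slot $u$ such that $|G\cap B_{u,h}|$ is even for every $h$. The blocks have even size, so this condition is unchanged when $G$ is replaced by $G^c$. A union bound gives $|Z|\le r2^{-q}|V|$.

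Fix $\theta_0\in\Theta$, and index the voters of each block by the elements of $\Theta$. The voters choose routes independently, in two steps.

1. The voter with index $\theta$ in a block selects $\theta$ or $\theta_0$, each with probability $1/2$. A voter outside the blocks selects a uniformly random route.
2. Each voter reverses the selected route with probability $1/2$.

Let $\theta^i$ be the final route of voter $i$, and put $G_s=\{i:\chi_s(\theta^i)=1\}$. The products $\chi_s(\theta^i)\chi_{s'}(\theta^i)$ depend only on the first step. Given the first step, $G_s$ is a uniformly random coalition. Hence each $G_s$ is uniform and independent of all these products.

Let $\mathcal E$ be the event that $|G_u\cap B_{u,h}|$ is even for all $u$ and $h$. Our random chain is obtained by conditioning on $\mathcal E$ and renaming the alternatives by an independent, uniformly random permutation. Property 1 holds by the definition of $Z$.

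For property 2, fix an output slot $s$. For each block,
$$|G_u\cap B_{u,h}|\equiv|G_s\cap B_{u,h}|+\big|\{i\in B_{u,h}:\chi_s(\theta^i)\chi_u(\theta^i)=-1\}\big|\pmod2 .$$
By Lemma 14, some $\theta$ satisfies $\chi_s(\theta)\chi_u(\theta)\ne\chi_s(\theta_0)\chi_u(\theta_0)$. The voter with index $\theta$ makes the parity of the last term uniform. These $rq$ parities are independent of one another, since the blocks are disjoint, and they are independent of $G_s$.

It follows that $\Pr(\mathcal E\mid G_s=G)=2^{-rq}$ for every $G$. Thus $\Pr(\mathcal E)=2^{-rq}$, and $G_s$ remains uniform given $\mathcal E$. After the random renaming, $v_s$ is uniform on $V$.

For property 3, fix the renaming. The event $\{v_s=v,\ v_{s'}=v'\}$ is then either empty or prescribes both $G_s$ and $G_{s'}$. Equivalently, it prescribes $G_s$ and all the products $\chi_s(\theta^i)\chi_{s'}(\theta^i)$. By Lemma 14, a voter outside the blocks has the prescribed product with probability at most $1-1/|\Theta|$. Conditioning on $\mathcal E$ increases a probability by a factor of at most $2^{rq}$. So property 3 holds with
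$$\eta_n=2^{rq}\big(1-1/|\Theta|\big)^{\,n-rq|\Theta|},$$
which tends to $0$. ∎

### A.3 Proof of Lemma 12

For an order $Q$, let $E(Q)$ be the set of the $n$ profiles in which one voter has $Q$ and all the others have its reverse. We prove the following by induction on $m\ge k$:

> There are profiles $\vec P^1,\dots,\vec P^M$, not necessarily distinct, an order $Q$, and alternatives $x,y$ with $xQy$, such that $\{\vec P^1,\dots,\vec P^M\}\cup E(Q)$ is rooted at $xy$.

For $m<k^2$, this follows from the hypothesis. Let $m\ge k^2$, and partition $X$ into $X_1,\dots,X_k$, each of size at least $k$. By induction, each $X_j$ has profiles $\vec P^{j,1},\dots,\vec P^{j,M}$, an order $Q^j$ and a root $x_jy_j$ as above. By hypothesis, there are profiles $\vec S^1,\dots,\vec S^M$ on $\{1,\dots,k\}$ forming a domain that is rooted at every ordered pair.

In $\vec P^t$, let each voter rank the parts as in $\vec S^t$, and rank the alternatives inside $X_j$ as in $\vec P^{j,t}$. Write $Q^j$ as a concatenation $A_jB_j$, where $A_j$ ends with $x_j$, and put
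$$Q=A_1\cdots A_k\,B_1\cdots B_k .$$
Then $x_1Qx_2$. Let $D=\{\vec P^1,\dots,\vec P^M\}\cup E(Q)$, fix a voter $i$, and let $K=\operatorname{cl}_D(\{[x_1x_2,\{i\}]\})$. We show that $K$ contains every $[ab,G]$ with $i\in G$.

Call a set with one element from each part a *transversal*. The restriction of $D$ to a transversal contains a copy of $\{\vec S^1,\dots,\vec S^M\}$. So if $K$ contains $[ab,\{i\}]$ for one ordered pair in a transversal, it contains every $[cd,G]$ on that transversal with $i\in G$. Any two transversals are connected by changing one element at a time, and each change preserves $k-1\ge2$ elements. Hence $K$ contains $[ab,G]$ whenever $i\in G$ and $a,b$ lie in different parts.

Now fix $j$. Some $z\notin X_j$ lies between $x_j$ and $y_j$ in $Q$: take $z=x_{j+1}$ if $j<k$, and $z=y_1$ if $j=k$. In the profile of $E(Q)$ in which voter $i$ has $Q$, the assertions $[x_jz,\{i\}]$ and $[zy_j,\{i\}]$ yield $[x_jy_j,\{i\}]\in K$.

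Finally, $D|_{X_j}=\{\vec P^{j,1},\dots,\vec P^{j,M}\}\cup E(Q^j)$ is rooted at $x_jy_j$. So $K$ also contains every $[ab,G]$ with $a,b\in X_j$ and $i\in G$. Thus $D$ is rooted at $x_1x_2$, which completes the induction. ∎
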